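# Optimal Transfer Bounds for Individual Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a model trained on one causal task can be made to predict Individual Treatment Effects (ITE) on another. Aloui, Dong, Le and Tarokh bounded the target error of a source model by a sum of four terms: source loss, outcome shift, population shift and treatment imbalance. We first find the optimal bound in these quantities. It is never larger than theirs and never less than half of it, so any gain in order requires target data. We then prove that fine-tuning on a target sample shrinks both shift terms by polynomial factors, and we determine the resulting minimax error up to constants. The result holds for every sample size, smoothness $s\ge1$ and representation dimension $d$, with no assumption on covariate densities. It has a phase transition: an accurate source model is worth as much as the source data if and only if $(d-2)(s-1)\le1$.

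## 1 Introduction

Data on a new treatment are often scarce, while a model for a related treatment or population already exists. Aloui et al. [2023] proposed to select such a source model and fine-tune it on the target task. Their main theorem, *Transferability of Causal Knowledge*, bounds the target ITE error by a quantity of order
$$\epsilon+\gamma+\delta+\beta .$$
Here $\epsilon$ is the source loss, $\gamma$ the shift in the outcome mechanism, $\delta$ the shift in the population, and $\beta$ the imbalance between the target treatment groups.

That theorem concerns the source model *before* fine-tuning, so it charges for both shifts in full. We show that this charge cannot be avoided by a frozen model, and we determine how much of it a target sample removes. We make three contributions.

1. Under the assumptions of Aloui et al., we give the optimal bound for a frozen model (Theorem 4.1).

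2. We give a fine-tuning rule that needs no source data and no knowledge of $\epsilon,\gamma,\delta,\beta$, and we prove that its rate is minimax optimal, up to an additive $1/n$ and with no logarithmic loss (Theorem 4.4). For Lipschitz outcome functions and $n$ target observations per group, the minimax error is of order
$$\beta+\min\Big\{n^{-\frac{2}{d+2}},\ \epsilon+\frac{\gamma+\delta}{(1+n(\gamma+\delta))^{1/(d+1)}}\Big\}.$$
For smoother functions the two shifts contract at different speeds.

3. We extend the bound to several sources with unknown treatment labels (Corollary 5.1). We also find the minimax rate when the source data are available (Theorem 5.2). It is polynomially better for a range of shifts exactly when $(d-2)(s-1)>1$.

## 2 Related Work

The bound of Aloui et al. [2023] builds on Ben-David et al. [2010] and Shalit et al. [2017]. Johansson et al. [2022] refine the latter by reweighting. For non-causal prediction, Chen and Xia [2026] give an estimable bound that is linear in a transport cost and a concept shift. These bounds control a given hypothesis and do not describe how target outcomes reduce the cost of a shift. Jocteur et al. [2026] analyze transfer for causal forests.

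The closest minimax result is that of Cai and Pu [2024]. They consider an $L_1$ outcome shift $\gamma$, with both covariate densities bounded above and below. They show, up to logarithms, that a small shift costs $\gamma n^{-s/(2s+d)}$. Clipping a biased predictor to a band around the truth is their idea, and we use it. We do not improve their rate in their setting. We remove the density assumptions, which changes the optimal rate, and we allow a Wasserstein population shift, which is the source of the phase transition.

Zhou [2026] and Li and Zhang [2026] study the correction of black-box regression models. Zhou assumes a bound on the model's $L_2$ error under the target distribution, whereas we start from its error on the source. Kpotufe and Martinet [2021] and Pathak et al. [2022] measure covariate shift by comparing the masses of small balls. A small Wasserstein distance gives no such comparison.

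Our proofs use the progressive mixture rule [Yang, 2000, Catoni, 2004] and the coding of smooth functions of Kolmogorov and Tikhomirov [1959]. The geometric step is close in spirit to results on zeros of smooth functions by Yomdin [1984], Batchourine and Fefferman [2007] and Ghisi and Gobbino [2013]. Lemma A.2 is a standard type of estimate for functions of polynomial type [Phong and Stein, 1997], and the local scale in Lemma A.3 follows a device of Fefferman and Phong. We prove the versions we need.

## 3 Mathematical Background

### 3.1 Causal Inference

A task is a distribution of covariates $X$, a treatment $A\in\{0,1\}$ and potential outcomes $Y_0,Y_1\in[0,1]$. Only $Y=Y_A$ is observed. We assume unconfoundedness, $(Y_0,Y_1)\perp A\mid X$, and overlap, $0<P(A=1\mid X)<1$. Superscripts $S$ and $T$ mark the source and target tasks. The conditional outcome laws are specified at every $x$, and their means are $f^S_a(x)$ and $f^T_a(x)$.

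**Definition 3.1 (PEHE).** The target ITE is $\tau^T=f_1^T-f_0^T$. The error of an estimate $\hat\tau$ is
$$\varepsilon^T_{PEHE}=\mathbb E^T\big[(\hat\tau(X)-\tau^T(X))^2\big].$$

### 3.2 Representations and Task Differences

A model consists of a representation $\Phi:\mathcal X\to\mathcal R\subset\mathbb R^d$ and two heads $h_a:\mathcal R\to[0,1]$. It predicts $\hat\tau=(h_1-h_0)\circ\Phi$. Let $S_a$ and $T_a$ be the laws of $Z=\Phi(X)$ given $A=a$ in the two tasks, and let $u_a=P^T(A=a)$. For a function class $G$, write $\mathrm{IPM}_G(p,q)=\sup_{g\in G}|\int g\,d(p-q)|$.

**Definition 3.2 (Losses and shifts).** Given classes $G$ on $\mathcal R$ and $G'$ on $[0,1]$, set
$$\begin{aligned}
\epsilon_F^{S,a}&=\mathbb E^S[(h_a(Z)-Y)^2\mid A=a], &\epsilon_a&=\mathbb E^S[(h_a(Z)-f_a^S(X))^2\mid A=a],\\
\gamma_a^*&=\mathbb E^S\big[\mathrm{IPM}_{G'}\big(P(Y_a^S|X),P(Y_a^T|X)\big)\mid A=a\big], &\gamma_a&=\mathbb E^S[\,|f_a^S(X)-f_a^T(X)|\mid A=a],\\
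\delta_a&=\mathrm{IPM}_G(S_a,T_a), &\beta&=\mathrm{IPM}_G(T_0,T_1).
\end{aligned}$$
We write $\epsilon=\epsilon_0+\epsilon_1$, $\gamma=\gamma_0+\gamma_1$ and $\delta=\delta_0+\delta_1$.

Always $\epsilon_a\le\epsilon_F^{S,a}$. If $G'$ is the class of squared losses $\{y\mapsto(y-c)^2:c\in[0,1]\}$, then $\gamma_a\le\gamma_a^*$, because $2y-1=y^2-(y-1)^2$. For binary outcomes the two are then equal.

## 4 Theoretical Framework

### 4.1 The Limits of Transfer without Target Data

We make the following assumptions.

- **A1:** $\mathbb E[(Y_a^T-h_a(\Phi(x)))^2\mid X=x]=g_a(\Phi(x))$ for some $g_a\in G$.
- **A2:** $G'$ contains every function $y\mapsto(y-h_a(z))^2$.

These are the assumptions of Aloui et al. in the form their proof uses them. Their injectivity assumption serves only to write the conditional loss as a function of $\Phi(x)$. Their proof also averages the outcome shift within each group, so we read their $2\gamma^*$ as $\gamma_0^*+\gamma_1^*$. With $\Delta_a=\epsilon_F^{S,a}+\gamma_a^*+\delta_a$, their main theorem states that
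$$\varepsilon^T_{PEHE}(\Phi,h)\le2(\Delta_0+\Delta_1+\beta).\tag{1}$$

**Theorem 4.1.** *Under A1 and A2,*
$$\varepsilon^T_{PEHE}(\Phi,h)\le u_0\big(\sqrt{\Delta_0}+\sqrt{\Delta_1+\beta}\big)^2+u_1\big(\sqrt{\Delta_1}+\sqrt{\Delta_0+\beta}\big)^2.\tag{2}$$
*The bound is optimal in the following sense. Let $G$ be the 1-Lipschitz functions on $\mathbb R$, and prescribe $u_a\in(0,1)$ and nonnegative $\epsilon_F^{S,a},\gamma_a^*,\delta_a,\beta$ with $\Delta_a+\beta\le1/4$. There is a sequence of instances along which these quantities converge to the prescribed values and the error converges to the right side of (2).*

The right side of (2) lies between $\Delta_0+\Delta_1+\beta$ and twice that value. Thus (2) implies (1), and no bound in these quantities can gain more than a factor of two. To gain more, we must use the target sample.

### 4.2 General Learning Bounds

From now on the learner receives $(\Phi,h)$ and $n\ge1$ independent observations from each target group. We take $G$ to be the 1-Lipschitz functions, so $\delta_a$ and $\beta$ are 1-Wasserstein distances. Let $\mathcal F$ be a known class of $\Lambda$-Lipschitz functions from $\mathcal R$ to $[0,1]$. In place of A1 and A2 we assume:

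- **B:** $h_a\in\mathcal F$, and $f_a^T=f_a\circ\Phi$ for some $f_a\in\mathcal F$.

The map $\Phi$ need not be injective, and the source outcome functions need no regularity.

A *bracket* $b$ is a pair $b^-\le b^+$ of $\Lambda$-Lipschitz functions with values in $[0,1]$. Its width is the function $w_b=b^+-b^-$. We write $f\in b$ if $b^-\le f\le b^+$. Fix a prior $\pi$ on a countable family of brackets.

> **Algorithm 1 (Clip and aggregate).** For each group $a$, with target observations $(Z_j,Y_j)_{j\le n}$:
>
> 1. For each bracket, form the clipped head $h_a^b=\min\{\max\{h_a,b^-\},b^+\}$.
> 2. For $i=0,\dots,n$, set $\pi_i(b)\propto\pi(b)\exp\big(-\frac12\sum_{j\le i}(Y_j-h_a^b(Z_j))^2\big)$.
> 3. Return $\hat f_a=\frac1{n+1}\sum_{i=0}^n\sum_b\pi_i(b)h_a^b$.

**Theorem 4.2.** *Under B,*
$$\mathbb E\,\varepsilon^T_{PEHE}(\Phi,\hat f)\le2\sum_{a=0}^1\inf_{b\ni f_a}\Big\{\int\min\{(h_a-f_a)^2,w_b^2\}\,dT_a+\frac{2\log(1/\pi(b))}{n+1}\Big\}+8\Lambda\beta.\tag{3}$$
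*If $\pi$ is uniform on $\mathcal N(t)$ brackets of width at most $t$ that cover $\mathcal F$, then*
$$\mathbb E\,\varepsilon^T_{PEHE}(\Phi,\hat f)\le2\epsilon+t\,(4\gamma+8\Lambda\delta)+8\Lambda\beta+\frac{8\log\mathcal N(t)}{n+1}.\tag{4}$$

The single bracket $[0,1]$ gives $\hat f=h$, $t=1$ and $\mathcal N=1$. In that case (4) has the form of (1). Narrower brackets multiply both shift terms by $t$.

### 4.3 Bounds for Smooth Balancing Models

Let $\mathcal R=[0,1]^d$, $s\ge1$, $L\ge1$ and $k=\lceil s\rceil-1$. Let $\mathcal H$ be the class of $C^k$ functions $\mathbb R^d\to[0,1]$ whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $L$. We take $\mathcal F=\mathcal H$ and $\Lambda=\sqrt d\,L$. Constants $c,C>0$ depend only on $s,d,L$ and may change between occurrences. Set
$$D=(d-2)(s-1),\qquad \nu=(2s+d)(s-1)+1=2s^2+D-1.$$

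For $s>1$, brackets of constant width are not optimal. A small transport can turn a small error into a large one only near places where $h_a-f_a$ is close to zero and steep. The brackets should be narrow there, and the next lemma bounds the cost of making them so.

A *tree* is a finite family of closed dyadic cubes, obtained from $[0,1]^d$ by repeatedly splitting a cube into its $2^d$ children. Let $\ell(z)$ be the smallest side length of a leaf containing $z$.

**Lemma 4.3.** *Let $r$ be the difference of two members of $\mathcal H$, and let $0<\lambda\le1$ and $\eta\ge0$. There is a tree such that*
$$\min\{r(z)^2,\ell(z)^{2s}\}\le r(z')^2+2\lambda|z-z'|+\eta^{2s}\qquad\text{for all }z,z'\in[0,1]^d.\tag{5}$$
*It has at most $CM$ nodes, where*
$$M=\begin{cases}\lambda^{-d/(2s-1)},&D\le1,\\ 1+\min\big\{\lambda^{-(d-1)/s},\ (\lambda\eta^{D-1})^{-1/(s-1)}\big\},&D>1.\end{cases}$$
*When $\eta=0$, the second entry of the minimum is read as $+\infty$.*

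To state the main theorem, define
$$\omega_n=n^{-\frac{2s}{2s+d}},\qquad\psi_q(x)=\frac{x}{(1+nx)^{q/(1+q)}},$$
$$\Gamma(\delta)=\begin{cases}\psi_{(2s-1)/d}(\delta),&D\le1,\\ \min\big\{\psi_{s/(d-1)}(\delta),\ (\delta n^{1-s})^{2s/\nu}\big\},&D>1,\end{cases}$$
and
$$\boxed{\ \Psi=\beta+\min\big\{\omega_n,\ \epsilon+\psi_{s/d}(\gamma)+\Gamma(\delta)\big\}.\ }$$

**Theorem 4.4 (Optimal Transferability of Causal Knowledge).** *Consider models and pairs of tasks satisfying B with $\mathcal F=\mathcal H$.*

*(i) There is a prior, depending only on $s,d,L$, for which Algorithm 1 satisfies*
$$\mathbb E\,\varepsilon^T_{PEHE}(\Phi,\hat f)\le C(\Psi+1/n)$$
*on every such instance.*

*(ii) Fix budgets $\epsilon,\gamma,\delta,\beta\in(0,1]$, and consider all instances whose four quantities are within these budgets. Over all procedures that receive $(\Phi,h)$, the budgets and the target sample, the minimax expected error lies between $c\Psi$ and $C\Psi$. The lower bound holds even when $\Phi$ is the identity, the outcomes are binary, and $T_0,T_1$ are known.*

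By the remark after Definition 3.2, the theorem also holds with $\gamma_0^*+\gamma_1^*$ in place of $\gamma$.

We have $\psi_q(x)\le x$ and $\Gamma(\delta)\le\delta$, with polynomial gains once $n\gamma$ and $n\delta$ are large. The terms $\epsilon$ and $\beta$ do not contract. If these two are negligible, transfer beats the target-only rate $\omega_n$ precisely when
$$\gamma\ll n^{-s/(2s+d)}\quad\text{and}\quad\delta\ll n^{-1/(2s+d)}.$$
Bound (1) can certify a gain only under the much stronger condition $\gamma,\delta\ll n^{-2s/(2s+d)}$.

## 5 Task-Aware ITE Knowledge Transfer

### 5.1 Several Sources and Unknown Labels

Aloui et al. select a source by an affinity score that is invariant to relabeling the treatments. Aggregation gives an error guarantee for this selection problem.

**Corollary 5.1.** *Suppose that $m$ source models share $\Phi$, and that each satisfies B with $\mathcal F=\mathcal H$. Let $\Psi^*$ be the smallest value of $\Psi$ over the sources and the two labelings of each. Run Algorithm 1 over all pairs of a head and a bracket, with prior $\pi(b)/(2m)$. Its expected error is at most $C(\Psi^*+\log(2m)/n)$.*

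### 5.2 Source Model versus Source Data

Suppose now that the learner receives $\Phi$, the target sample, and $N\ge2$ independent observations from each source group.

**Theorem 5.2.** *Assume that $f_a^S$ and $f_a^T$ are compositions of members of $\mathcal H$ with $\Phi$. For budgets $\gamma,\delta,\beta\in(0,1]$, the minimax expected error is, up to constant factors,*
$$\beta+\min\big\{\omega_n,\ \omega_N+\psi_{s/d}(\gamma)+\psi_{(2s-1)/d}(\delta)\big\}.$$

If $D\le1$, this is $\Psi$ with $\epsilon=\omega_N$. An arbitrary model with that source error is then as useful as the data.

If $D>1$, take $\delta=n^{-p}$ with $1/(2s+d)<p<1$. Then $\psi_{(2s-1)/d}(\delta)$ is polynomially smaller than both $\omega_n$ and $\Gamma(\delta)$. This follows by comparing exponents: $D>1$ is equivalent to $s/(d-1)<(2s-1)/d$, and $(\delta n^{1-s})^{2s/\nu}$ has the order of $\psi_{(2s-1)/d}(\delta)$ at $p=1/(2s+d)$ but larger order at $p=1$.

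For example, let $s=2$, $d=5$, $\delta=n^{-1/4}$ and $\epsilon,\omega_N,\gamma,\beta\le1/n$.

| Information used | Worst-case error |
|---|---|
| Frozen source model | $n^{-1/4}$ |
| Target sample alone | $n^{-4/9}$ |
| Source model and target sample | $n^{-1/2}$ |
| Source sample and target sample | $n^{-17/32}$ |

## 6 Conclusion

We found the optimal transferability bound for a frozen ITE model and the minimax error after fine-tuning. The second result uses a target sample and smoothness of the outcome functions, which bound (1) does not. Theorem 4.1 shows that some additional information is needed to improve the order. Algorithm 1 is a countable mixture, and we make no claim about its running time or about gradient-based fine-tuning.

# Appendix

## A Proofs of Theorems

We write $\|g\|_\mu^2=\int g^2\,d\mu$, and $|E|$ for the Lebesgue measure of a set $E$.

### A.1 The Frozen Model

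**Proof of Theorem 4.1.** By A2, the conditional losses of the two tasks at $x$ differ by at most the IPM in the definition of $\gamma_a^*$. Hence $\int g_a\,dS_a\le\epsilon_F^{S,a}+\gamma_a^*$. Since $g_a\in G$,
$$\int g_a\,dT_a\le\Delta_a,\qquad\int g_a\,dT_{1-a}\le\Delta_a+\beta .$$
Also $(h_a\circ\Phi-f_a^T)^2\le g_a\circ\Phi$. Apply Minkowski's inequality within each target group, and average with weights $u_0,u_1$. This gives (2).

For optimality, take $\Phi$ to be the identity on $\mathbb R$, $h_a\equiv1/2$ and $G'=\{y\mapsto(y-1/2)^2\}$. Let $g_0(z)$ and $g_1(z)$ be $\Delta_0+z$ and $\Delta_1+\beta-z$, clipped to $[0,1/4]$. Use the deterministic outcomes
$$Y_0^T=\tfrac12-\sqrt{g_0(X)},\qquad Y_1^T=\tfrac12+\sqrt{g_1(X)},\qquad Y_a^S=\tfrac12+\sqrt{\epsilon_F^{S,a}}.$$
Let $S_0,T_0,T_1,S_1$ be point masses at $-\delta_0,\,0,\,\beta,\,\beta+\delta_1$, respectively. All quantities then take their prescribed values, and (2) is an equality. To obtain overlap, replace $T_a$ by $(1-\xi)T_a+\xi T_{1-a}$, do the same for $S_a$, and let $\xi\downarrow0$. ∎

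### A.2 General Learning Bounds

**Lemma A.1 (Progressive mixture).** *Let $(Z_j,Y_j)$ be i.i.d., with $Z_j\sim\mu$, $Y_j\in[0,1]$ and regression function $f$. Apply steps 2 and 3 of Algorithm 1 to a countable family of $[0,1]$-valued functions $g_b$. The output $\hat g$ is a convex combination of them, and for every $b$,*
$$\mathbb E\|\hat g-f\|_\mu^2\le\|g_b-f\|_\mu^2+\frac{2\log(1/\pi(b))}{n+1}.$$

*Proof.* Introduce an independent $(n+1)$st observation. Let $W_i$ be the normalizing constant of $\pi_i$, so that $W_0=1$, and let $\bar g_i=\sum_b\pi_i(b)g_b$. For $y\in[0,1]$, the map $v\mapsto e^{-(y-v)^2/2}$ is concave on $[0,1]$. Therefore
$$(Y_{i+1}-\bar g_i(Z_{i+1}))^2\le-2\log(W_{i+1}/W_i).$$
Summing over $i=0,\dots,n$, the right sides add up to
$$-2\log W_{n+1}\le\sum_{j\le n+1}(Y_j-g_b(Z_j))^2+2\log(1/\pi(b)).$$
Take expectations, cancel the noise variance, divide by $n+1$, and apply Jensen's inequality. ∎

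**Proof of Theorem 4.2.** If $f_a\in b$, then $|h_a^b-f_a|\le\min\{|h_a-f_a|,w_b\}$. By Lemma A.1, $\mathbb E\|\hat f_a-f_a\|^2_{T_a}$ is at most the $a$th infimum in (3).

The function $\hat f_a$ is $\Lambda$-Lipschitz, so $(\hat f_a-f_a)^2$ is $4\Lambda$-Lipschitz. Its integral against $u_0T_0+u_1T_1$ therefore exceeds its integral against $T_a$ by at most $4\Lambda u_{1-a}\beta$. Hence
$$\varepsilon^T_{PEHE}(\Phi,\hat f)\le2\sum_a\|\hat f_a-f_a\|^2_{T_a}+8\Lambda\beta,\tag{6}$$
which proves (3).

The map $v\mapsto\min\{v^2,t^2\}$ is $2t$-Lipschitz. Writing $(h_a-f_a)\circ\Phi=(h_a\circ\Phi-f_a^S)+(f_a^S-f_a^T)$, we obtain
$$\int\min\{(h_a-f_a)^2,t^2\}\,dS_a\le\epsilon_a+2t\gamma_a.\tag{7}$$
The integrand is $4\Lambda t$-Lipschitz, so passing from $S_a$ to $T_a$ adds at most $4\Lambda t\delta_a$. This proves (4). ∎

### A.3 Trees near the Zeros of a Smooth Function

**Lemma A.2.** *Let $I$ be a bounded open interval and $j\ge1$. Suppose that $\varphi\in C^j(I)$ and $m\le|\varphi^{(j)}|\le4m$ for some $m>0$. Then, for every $\xi>0$,*
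$$|\{x\in I:|\varphi(x)|<\xi|\varphi'(x)|\}|\le C_j\xi .$$

*Proof.* Let $\mathcal Z$ consist of the endpoints of $I$ and the zeros of $\varphi,\dots,\varphi^{(j-1)}$. By Rolle's theorem, its size is bounded in terms of $j$. Fix $x\in I$ at distance $p>0$ from $\mathcal Z$, and put $I_i=(x-2^{i-j}p,\,x+2^{i-j}p)$.

We show by downward induction that $\sup_{I_i}|\varphi^{(i)}|\le C_j\inf_{I_i}|\varphi^{(i)}|$, enlarging $C_j$ at each step. This holds for $i=j$. Suppose it holds for $i+1$, with infimum $m'>0$. On $I_{i+1}$ the function $\varphi^{(i)}$ is monotone and has no zero. Hence $|\varphi^{(i)}|\ge m'2^{i-j}p$ on $I_i$. Its oscillation on $I_i$ is at most $C_jm'2^{i-j+1}p$, which completes the induction.

The last step also gives $|\varphi(x)|\ge c_jp|\varphi'(x)|$. So the set in question lies within distance $\xi/c_j$ of $\mathcal Z$. ∎

**Lemma A.3.** *Let $s>1$, and let $r$ be the difference of two members of $\mathcal H$. The set $\{z\in[-1,2]^d:\nabla r(z)\ne0\}$ is covered by countably many balls $B_i$, with associated numbers $0<\rho_i\le C$, such that for all $\xi>0$,*
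$$\sum_i\rho_i^d\le C,\qquad\sup_{B_i}|\nabla r|\le2\rho_i^{s-1},\qquad\big|\{z\in B_i:|r|<\xi|\nabla r|\}\big|\le C\xi\rho_i^{d-1}.$$

*Proof.* Define
$$\rho(z)=\max_{1\le j\le k}\ \max_{|v|=1}|\partial_v^jr(z)|^{1/(s-j)}\le C.$$
Fix $z$ with $\rho=\rho(z)>0$. By polarization, all derivatives of order $j\in\{1,\dots,k\}$ at $z$ are at most $C\rho^{s-j}$. For $0<\theta\le1$, $y\in B(z,\theta\rho)$ and unit $v$, Taylor's formula then gives
$$|\partial_v^jr(y)-\partial_v^jr(z)|\le C\theta^{s-k}\rho^{s-j}\qquad(1\le j\le k).$$
Fix $\theta$ so that $C\theta^{s-k}\le1/4$. The case $j=1$ gives the gradient bound on $B(z,\theta\rho)$.

Now let $j$ attain the maximum defining $\rho$. The homogeneous polynomial $v\mapsto\partial_v^jr(z)$ has maximum modulus $\rho^{s-j}$ on the unit sphere. Its modulus is therefore at least $\frac34\rho^{s-j}$ on a spherical cap of radius $c$. Choose unit vectors $v_1,\dots,v_d$ in that cap that form a basis with condition number at most $C$. On $B(z,\theta\rho)$,
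$$\tfrac12\rho^{s-j}\le|\partial^j_{v_i}r|\le\tfrac54\rho^{s-j},\qquad|\nabla r|\le C\max_i|\partial_{v_i}r|.$$
Apply Lemma A.2 on each line parallel to each $v_i$, and use Fubini's theorem. This gives the measure bound on $B(z,\theta\rho)$.

Finally, apply the Vitali covering lemma to the balls $B(z,\theta\rho(z)/5)$ with $z\in[-1,2]^d$ and $\rho(z)>0$. It gives a countable disjoint subfamily whose fivefold enlargements $B_i$ cover the required set. Disjointness gives $\sum_i\rho_i^d\le C$. ∎

**Proof of Lemma 4.3.** For a dyadic cube $Q$ of side $\ell$, let $3Q$ be the concentric cube of side $3\ell$. Let $\Lambda_Q$ be the Lipschitz constant of $r$ on $3Q$, and put $\ell_0=\lambda^{1/(2s-1)}$. Starting from the root, split $Q$ if $\ell>\eta$ and at least one of the following holds:

- (a) $\ell>\ell_0$;
- (b) $\inf_{3Q}|r|<\ell^s$ and $\ell^s\Lambda_Q>\lambda$.

The process stops because $\Lambda_Q\le2\Lambda$.

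*Proof of (5).* Let $z$ lie in a leaf $Q$ of side $\ell$. If $\ell\le\eta$, then (5) is immediate. Otherwise both (a) and (b) fail, and there are three cases.

- If $z'\notin3Q$, then $\ell^{2s}\le\lambda\ell\le\lambda|z-z'|$.
- If $z'\in3Q$ and $\inf_{3Q}|r|\ge\ell^s$, then $\ell^{2s}\le r(z')^2$.
- If $z'\in3Q$ and $\ell^s\Lambda_Q\le\lambda$, then $\min\{r^2,\ell^{2s}\}$ is $2\lambda$-Lipschitz on $3Q$.

Each case gives (5).

*Counting the nodes.* It suffices to count the split cubes. If $s=1$, each has side at least $c\lambda$, so there are at most $C\lambda^{-d}$, as required. Assume $s>1$. At most $C\max\{\eta,\ell_0\}^{-d}$ split cubes satisfy (a), and none do if $\max\{\eta,\ell_0\}\ge1$.

Consider a split cube with $\eta<\ell\le\ell_0$. Then $\Lambda_Q>\lambda\ell^{-s}\ge\ell^{s-1}$, and so on $3Q$,
$$|r|\le\ell^s+3\sqrt d\,\ell\Lambda_Q\le4\sqrt d\,\ell\Lambda_Q .$$
Let $c_Q$ be the center of $Q$. On $[-3/2,3/2]^d$, the function $y\mapsto\nabla r(c_Q+\ell y)/\Lambda_Q$ has maximum modulus one. Its derivatives of order $k-1$ are $(s-k)$-Hölder with constant $C\ell^{s-1}/\Lambda_Q\le C$. By the interpolation inequality for Hölder norms on a cube, the function is $\min\{1,s-1\}$-Hölder with constant $C$.

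Hence $|\nabla r|>\Lambda_Q/2$ on a subset of $3Q$ of measure at least $c\ell^d$. This subset lies in
$$E_\ell=\big\{z\in[-1,2]^d:\ |r|<8\sqrt d\,\ell|\nabla r|,\ \ |\nabla r|>\lambda\ell^{-s}/2\big\}.$$
The cubes $3Q$ of a given side have bounded overlap. So at most $C\ell^{-d}|E_\ell|$ cubes of side $\ell$ are split.

Take the balls of Lemma A.3, and put $\ell_i=(\lambda\rho_i^{1-s})^{1/s}$. By the gradient bound, $B_i$ meets $E_\ell$ only if $\ell>\ell_i/4$. Since $\ell\le\ell_0$, this forces $\rho_i\ge c\ell_0$. The number of split cubes not satisfying (a) is thus at most
$$C\sum_{i:\,\rho_i\ge c\ell_0}\rho_i^{d-1}\sum_{\substack{\ell\text{ dyadic}\\ \max\{\eta,\ell_i/4\}<\ell\le\ell_0}}\ell^{1-d}.\tag{8}$$

If $d=1$, the inner sum is at most $C\log(2+\ell_0/\ell_i)\le C\rho_i/\ell_0$, because $\ell_0/\ell_i=(\rho_i/\ell_0)^{(s-1)/s}$. The total count is then at most $C/\ell_0$, as required.

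If $d\ge2$, the inner sum is geometric. Define
$$V(\rho)=\rho^{-1}\max\{\eta,(\lambda\rho^{1-s})^{1/s}\}^{1-d}=\min\big\{\eta^{1-d}\rho^{-1},\ \lambda^{-(d-1)/s}\rho^{(D-1)/s}\big\}.$$
Then (8) is at most $C\sum_{i:\,\rho_i\ge c\ell_0}\rho_i^dV(\rho_i)$. Moreover, $V(\rho)\ge\rho^{-d}$ at $\rho=\max\{\eta,\ell_0\}$, which accounts for the cubes satisfying (a). The tree therefore has at most
$$C\Big(1+\sup_{c\ell_0\le\rho\le C}V(\rho)\Big)$$
nodes.

If $D\le1$, the second entry of the minimum is nonincreasing in $\rho$ and equals $\ell_0^{-d}$ at $\rho=\ell_0$. This gives the first case of the lemma.

If $D>1$, that entry is increasing, so it is at most $C\lambda^{-(d-1)/s}$ for $\rho\le C$. When also $\eta>0$, the function $V$ is largest where its two entries agree. This happens at $\rho=(\lambda\eta^{-s})^{1/(s-1)}$, where $V=(\lambda\eta^{D-1})^{-1/(s-1)}$. ∎

### A.4 The Upper Bound in Theorem 4.4

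The *label* of $f\in\mathcal H$ at a dyadic cube $Q$ of side $\ell$ is the integer vector
$$\big(\lfloor\ell^{|\alpha|-s}\,\partial^\alpha f(c_Q)\rfloor\big)_{|\alpha|\le k}.$$
A *cell* of a tree is a nonempty set consisting of all $f\in\mathcal H$ with prescribed labels at every node. Cells are convex. If $f$ and $f'$ have the same label at $Q$, Taylor's formula gives
$$|\partial^\alpha(f-f')|\le C\ell^{s-|\alpha|}\quad\text{on }Q,\qquad|\alpha|\le k.\tag{9}$$

The root has at most $C$ possible labels. By (9), a child has at most $C$ possible labels once its parent's label is known. There are at most $2^K$ trees with $K$ nodes. These trees therefore have at most $e^{CK}$ cells in total.

To each cell, assign the bracket formed by the pointwise infimum and supremum of its members. Both are $\Lambda$-Lipschitz, and (9) gives $w_b(z)\le C\ell(z)^s$. Give each cell of a $K$-node tree the weight $2^{-K}e^{-CK}$, and normalize. This defines a prior with $\log(1/\pi(b))\le CK$.

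**Proof of Theorem 4.4(i).** Fix $a$ and let $r=h_a-f_a$. For real $K\ge1$, take the uniform tree whose leaves have the largest dyadic side not exceeding $K^{-1/d}$. It has at most $CK$ nodes. Put $t=K^{-s/d}$. Using the cell of $f_a$ in this tree, Lemma A.1 gives
$$\mathbb E\|\hat f_a-f_a\|_{T_a}^2\le C(K^{-2s/d}+K/n).$$
The choice $K=n^{d/(2s+d)}$ bounds this by $C\omega_n$.

Next take the union of the uniform tree and the tree of Lemma 4.3. Let $b$ be the bracket of the cell of $f_a$ in the union. By (5),
$$\min\{r(z)^2,w_b(z)^2\}\le C\big(\min\{r(z')^2,t^2\}+\lambda|z-z'|+\eta^{2s}\big).$$
Integrate against an optimal coupling of $z\sim T_a$ and $z'\sim S_a$. Then (7) and Lemma A.1 give
$$\mathbb E\|\hat f_a-f_a\|_{T_a}^2\le C\Big[\epsilon+\Big(\gamma K^{-s/d}+\frac Kn\Big)+\Big(\lambda\delta+\eta^{2s}+\frac Mn\Big)\Big].\tag{10}$$
The prior does not depend on $K,\lambda,\eta$, so we may optimize over all three. We use that, for $x\ge0$,
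$$K=(1+nx)^{1/(1+q)}\quad\Longrightarrow\quad xK^{-q}+K/n\le2\psi_q(x)+1/n.\tag{11}$$

With $q=s/d$, this bounds the first parenthesis in (10) by $2\psi_{s/d}(\gamma)+1/n$.

For the second parenthesis, let $q=(2s-1)/d$ if $D\le1$, and $q=s/(d-1)$ if $D>1$. Take $\eta=0$ and $\lambda=(1+n\delta)^{-q/(1+q)}$. Then $M\le2\lambda^{-1/q}$, and (11) bounds the parenthesis by $C(\psi_q(\delta)+1/n)$.

It remains to treat the case where $D>1$ and $R:=(\delta n^{1-s})^{2s/\nu}<\psi_{s/(d-1)}(\delta)$. Here $0<R<\delta$. Take $\lambda=R/\delta$ and $\eta=R^{1/(2s)}$. Since $\nu=2s^2+D-1$, we have $(\lambda\eta^{D-1})^{-1/(s-1)}=nR$. The parenthesis is then at most $3R+1/n$.

Combining these bounds with (6) completes the proof. ∎

**Proof of the upper bound in Theorem 4.4(ii).** The functions $\psi_q$ and $\Gamma$ are nondecreasing, and both are at least $x/2$ for $x\le1/n$. For the second entry of $\Gamma$, this follows from $xn^{1-s}\ge x^s$ and $\nu>2s^2$.

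If one of the budgets $\epsilon,\gamma,\delta$ exceeds $1/n$, then $\Psi\ge1/(2n)$, and part (i) suffices. Otherwise, return the frozen model. By (4) with $t=1$, its error is at most $C(\epsilon+\gamma+\delta+\beta)\le C\Psi$. ∎

### A.5 The Lower Bound in Theorem 4.4

In this subsection, $\Phi$ is the identity, $h_a\equiv1/2$, and $P(A=1)=1/2$ in both tasks. All outcomes are Bernoulli. Control outcomes have mean $1/2$ in both tasks.

**Lemma A.4 (Assouad's method).** *Let $z_0,\dots,z_J$ be distinct. Let $T_a$ put mass $\mu_a/J$ on each of $z_1,\dots,z_J$, and the remaining mass on $z_0$. For $\sigma\in\{\pm1\}^J$, let the treated target mean satisfy $f_\sigma(z_0)=1/2$ and $f_\sigma(z_j)=1/2+\sigma_jt$, where $0<t\le1/4$. If $n\mu_1t^2\le J$, then every procedure has expected error at least $c(\mu_0+\mu_1)t^2$ for some $\sigma$.*

*Proof.* The error is at least $\frac{\mu_0+\mu_1}{2J}\sum_j(\hat\tau(z_j)-\sigma_jt)^2$. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most
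$$n\,\frac{\mu_1}{J}\,\frac{(2t)^2}{3/16}\le22 .$$
For any test between laws $P$ and $Q$, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}(P,Q)}$ [Tsybakov, 2009, Lemma 2.6]. So, for uniform $\sigma$, each sign is misjudged with probability at least $e^{-22}/4$. Each mistake contributes at least $t^2$ to the sum. ∎

**A family of target tasks.** Fix a smooth function $\phi$ supported in the open ball of radius $1/2$, with $0\le\phi\le\phi(0)=1/10$. Let $0<\ell\le\rho\le1$ and $z_0=0$. Let $z_1,\dots,z_J$ be the grid of points whose

- first $d-1$ coordinates lie in $\{(i+\frac12)\ell:0\le i<\lfloor1/\ell\rfloor\}$, and
- last coordinate lies in $\{(i+\frac12)\rho:0\le i<\lfloor1/\rho\rfloor\}$.

Then $J\ge2^{-d}\ell^{1-d}/\rho$. Let $e_d$ be the last coordinate vector. For $\chi\in\{0,1\}$ and $0<\kappa\le1$, set
$$f_\sigma(z)=\frac12+c_0\Big[\chi\,\frac{\rho^s}{2\pi}\sin\frac{2\pi\langle z,e_d\rangle}{\rho}+\kappa\,\ell^s\sum_{j=1}^J\sigma_j\,\phi\Big(\frac{z-z_j}{\ell}\Big)\Big].$$
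The bumps have disjoint supports. By scaling, $f_\sigma\in\mathcal H$ for a sufficiently small constant $c_0\le2^{-d}$. The sine vanishes at $z_0,\dots,z_J$, so Lemma A.4 applies with $t=c_0\kappa\ell^s/10$. Its sample size condition holds whenever
$$\mu_1\kappa^2\ell^{2s}\le\ell^{1-d}/(\rho n).\tag{12}$$

**Proof of the lower bound in Theorem 4.4(ii).** It suffices to prove lower bounds of order $\beta$, $\min\{\omega_n,\epsilon\}$, $\min\{\omega_n,\psi_{s/d}(\gamma)\}$ and $\min\{\omega_n,\Gamma(\delta)\}$.

In Steps 1 to 4 we take $\mu_0=\mu_1=\mu$ and $S_0=S_1$. Overlap then holds and the imbalance is zero. In Steps 2 to 5 we take $\kappa=1$ and $f_1^S\equiv1/2$, so $\epsilon_0=\epsilon_1=0$.

*Step 1: source error.* Take $\chi=0$, $\rho=\ell=n^{-1/(2s+d)}$, $\mu=1$ and $\kappa^2\ell^{2s}=\min\{\epsilon,\omega_n\}$. Let the source task equal the target task. Both shifts vanish, $\epsilon_0+\epsilon_1=t^2\le\epsilon$, and (12) holds. Lemma A.4 gives $c\min\{\epsilon,\omega_n\}$.

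*Step 2: outcome shift.* Take $\chi=0$, $\rho=\ell=K^{-1/d}$ with $K\ge1$, and $S_a=T_a$. The outcome shift is $\mu t\le\mu\ell^s$. Choose the largest $\mu\le1$ that satisfies $\mu\ell^s\le\gamma$ and (12). Lemma A.4 gives
$$c\min\{K^{-2s/d},\ xK^{-q},\ K/n\}\tag{13}$$
with $x=\gamma$ and $q=s/d$. Now choose $K=\min\{n^{d/(2s+d)},(1+nx)^{1/(1+q)}\}$. Since $(1+nx)^{1/(1+q)}/n\ge\psi_q(x)$, the quantity (13) is at least $c\min\{\omega_n,\psi_q(x)\}$.

*Step 3: population shift, flat case.* Keep $\chi=0$ and $\rho=\ell=K^{-1/d}$. Obtain $S_a$ from $T_a$ by moving the mass at each $z_j$, $j\ge1$, to $z_j+(\ell/2)e_d$. There $f_\sigma=1/2$, so the outcome shift is zero, and $\delta_0+\delta_1\le\mu\ell$. The largest admissible $\mu$ gives (13) with $x=\delta$ and $q=(2s-1)/d$. We obtain $c\min\{\omega_n,\psi_{(2s-1)/d}(\delta)\}$ for every $D$. This is the required bound when $D\le1$.

*Step 4: population shift, steep case.* Let $D>1$. Take $\chi=1$, and put $y=\ell^s\rho^{1-s}/4\le\rho/4$. At the two points $z_j\pm ye_d$, the sine term in the square brackets has opposite signs and modulus at least $\ell^s/(2\pi)$. The bump term has modulus at most $\ell^s/10$. So $f_\sigma=1/2$ at some point within distance $y$ of $z_j$, inside the unit cube.

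Obtain $S_a$ by moving the mass at $z_j$ to that point. This distribution depends on $\sigma$, but the learner does not observe it. The outcome shift is zero, and $\delta_0+\delta_1\le\mu\ell^s\rho^{1-s}$. The largest admissible $\mu$ gives
$$c\min\big\{\ell^{2s},\ \delta\rho^{s-1}\ell^s,\ \ell^{1-d}/(\rho n)\big\}.\tag{14}$$
Choose $\ell$ and $\rho$ as follows.

| Range of $\delta$ | $\ell$ | $\rho$ | Minimum in (14) |
|---|---|---|---|
| $\delta\le1/n$ | $1$ | $1$ | $\delta$ |
| $1/n\le\delta\le n^{-s/(2s+d-1)}$ | $(n\delta)^{-1/(s+d-1)}$ | $1$ | $\delta(n\delta)^{-s/(s+d-1)}$ |
| $n^{-s/(2s+d-1)}\le\delta\le n^{-1/(2s+d)}$ | $(\delta n^{1-s})^{1/\nu}$ | $(\ell^s/\delta)^{1/(s-1)}$ | $(\delta n^{1-s})^{2s/\nu}$ |
| $\delta\ge n^{-1/(2s+d)}$ | $n^{-1/(2s+d)}$ | $\ell$ | $\omega_n$ |

In the second row, the last two terms of (14) are equal. The upper limit on $\delta$ is equivalent to $\delta\le\ell^s$, so the first term is no smaller.

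In the third row, all three terms are equal. The lower limit on $\delta$ is equivalent to $\rho\le1$, and the upper limit is equivalent to $\ell\le\rho$.

In every row, the minimum is at least $\min\{\omega_n,\Gamma(\delta)\}$.

*Step 5: imbalance.* Take $\chi=0$ and $\ell=\rho=1$, so that $J=1$ and $t$ is a constant. Let $S_a=T_a$, with
$$\mu_0=\frac{\beta}{2\sqrt d},\qquad\mu_1=\min\{\mu_0,\gamma,1/n\}.$$
Both groups give positive mass to $z_0$ and $z_1$, so overlap holds. The imbalance is at most $\beta$, the outcome shift is $\mu_1t\le\gamma$, and (12) holds. Lemma A.4 gives $c\beta$. ∎

### A.6 Several Sources and Source Data

**Proof of Corollary 5.1.** A relabeled source is again a source task. Apply the proof of Theorem 4.4(i) to the best source and labeling. The only change is that $\log(1/\pi(b))$ increases by $\log(2m)$. ∎

**Proof of Theorem 5.2.** *Lower bound.* In Steps 2, 3 and 5 of Section A.5, the source task does not depend on $\sigma$. Those bounds are therefore unaffected by the source sample. Step 1, with $n+N$ in place of $n$ and no constraint from $\epsilon$, gives $c\,\omega_{n+N}\ge c'\min\{\omega_n,\omega_N\}$. Together these prove the lower bound.

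*Upper bound.* Consider the uniform tree with leaf side of order $N^{-1/(2s+d)}$. For a set $\mathcal C\subset\mathcal H$, pick one member from each nonempty intersection of $\mathcal C$ with a cell of this tree. The result is a $C\sqrt{\omega_N}$-net of $\mathcal C$ in the supremum norm on $[0,1]^d$. It lies in $\mathcal C$, and the logarithm of its size is at most $CN\omega_N$.

Split each source group into two halves. Apply Lemma A.1 to the first half, with the uniform prior on the net of $\mathcal H$. This gives $h_a\in\mathcal H$ with $\mathbb E\epsilon_a\le C\omega_N$.

Now consider every cell $\mathcal C$ of every uniform tree, and let $b$ be its bracket. Apply Lemma A.1 to the second half, with the uniform prior on the net of $\mathcal C$ and with the artificial responses $h_a^b(Z_j)$. Call the output $g_{\mathcal C}$. By convexity, $g_{\mathcal C}\in\mathcal C$.

Suppose that $\mathcal C$ contains $f_a$ and that its tree has leaf side $\ell$. By (7),
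$$\|h_a^b-f_a\|^2_{S_a}\le\epsilon_a+C\ell^s\gamma_a .$$
The net contains a function within $C\sqrt{\omega_N}$ of $f_a$. Lemma A.1 and the triangle inequality therefore give
$$\mathbb E\|g_{\mathcal C}-f_a\|^2_{S_a}\le C(\omega_N+\ell^s\gamma).$$
By (9), $|g_{\mathcal C}-f_a|\le C\ell^s$ on $[0,1]^d$. This difference is also $C\ell^{s-1}$-Lipschitz there, by (9) when $s>1$ and by the definition of $\mathcal H$ when $s=1$. Its square is thus $C\ell^{2s-1}$-Lipschitz, and
$$\mathbb E\|g_{\mathcal C}-f_a\|^2_{T_a}\le C\min\{\ell^{2s},\ \omega_N+\ell^s\gamma+\ell^{2s-1}\delta\}.$$

Finally, aggregate all the functions $g_{\mathcal C}$ on the target sample, with the prior of Section A.4 restricted to uniform trees. By Lemma A.1, this adds at most $C\ell^{-d}/n$. Choose $\ell^{-d}$ either of order $n^{d/(2s+d)}$, or of the order of the larger value of $K$ in (11) for $(x,q)=(\gamma,s/d)$ and $(x,q)=(\delta,(2s-1)/d)$. The aggregate is $\Lambda$-Lipschitz, so (6) gives the claimed rate plus $C/n$.

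If one of $\omega_N,\gamma,\delta$ exceeds $1/n$, the claimed rate absorbs the extra term. Otherwise, return $h$ and apply (4) with $t=1$, as in Section A.4. ∎
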